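# Monteiro's long-step path-following theorem characterizes self-scaled barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro [*SIAM J. Optim.*, 7 (1997), pp. 663–678] proved polynomial convergence of a short-step and a long-step primal–dual path-following method for semidefinite programming. Short-step methods have since been extended to all proper cones, and the long-step method to symmetric cones. We show that the long-step theorem goes no further. Let $F$ be a logarithmically homogeneous self-concordant barrier for a cone $K$, and suppose that $F$ is not self-scaled. We consider problems over the product of $K$ with a nonnegative orthant, and directions defined by a symmetric positive definite scaling $T(x,s)$ that maps $x$ to $s$.

First, suppose that $T$ is differentiable at central pairs, or that $F$ is analytic and $T$ satisfies Tunçel's second secant equation. Then on some problem the method starts on the central path, takes one step, and never moves again. This holds for one-sided and two-sided wide neighborhoods of every size. Second, in a two-sided neighborhood every scaling, however irregular, stalls from some starting point. Third, for $F$ or its conjugate, every sufficiently wide two-sided neighborhood is disconnected on some problem. In the one-sided neighborhood some hypothesis on $T$ is necessary, since there is a nonsmooth scaling for which the method converges on every cone.

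**Key words.** conic programming, interior-point methods, long-step path-following methods, self-scaled barriers, symmetric cones

**AMS subject classifications.** 90C51, 90C25, 90C22

## 1. Introduction

This paper determines the cones and barriers for which the long-step path-following theorem of Monteiro [11] can hold. The method in that theorem extends the linear programming algorithm of Kojima, Mizuno, and Yoshise [9] to semidefinite programming (SDP). It computes the HKM direction [7, 10, 11] with a fixed centrality parameter. It then moves for as long as all eigenvalues of $XS$ stay between $(1-\gamma)\mu$ and $(1+\Gamma)\mu$. This region is denoted by $\mathcal N(\gamma,\Gamma)$. We call it *two-sided* if $\Gamma<\infty$ and *one-sided* if $\Gamma=\infty$.

Monteiro and Zhang [12] extended the long-step theorem to a class of directions, and Schmieta and Alizadeh [20] extended it to symmetric cones. These are the cones that carry the self-scaled barriers of Nesterov and Todd [17, 18]. For general cones, Tunçel [22] introduced primal–dual scalings defined by secant equations, which were developed further in [2, 3, 14]. Narrow-neighborhood methods with the complexity of the short-step method of [11] are known for nonsymmetric cones [1, 14, 19], as are methods that alternate long predictor steps with recentering [15]. It is therefore natural to ask whether a suitable scaling also extends the long-step theorem.

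Several tools of the symmetric theory are known not to extend. By a theorem of Nesterov (see [5, Theorem 7.2]), a barrier and its conjugate both satisfy the long-step Hessian estimates only if the cone is symmetric. Walsh [23] showed that only symmetric cones admit gauge-reversing maps, and Hildebrand [8] characterized their canonical barriers by a differential identity. These results rule out certain proofs, but do not say whether an algorithm converges. There are also nonconvergence results for particular choices of direction; see Muramatsu and Vanderbei [13] and the remark before Definition 2.7 of [14]. To our knowledge, no earlier result deduces that a barrier is self-scaled from the convergence of a path-following method.

We prove three results for a barrier $F$ on a cone $K$ that is not self-scaled. The problems are posed over $K\times\Re^N_+$.

- Theorem 4.1 gives a problem on which the method starts exactly on the central path and stalls after one step. It allows any $\gamma$ and $\Gamma\le\infty$. It applies to scalings that are differentiable at central pairs and, if $F$ is analytic, to all scalings that satisfy both secant equations. In particular, it covers the scalings of [2, 14, 22] on the exponential cone.
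- Theorem 5.1 shows that for $\Gamma<\infty$ every scaling has a stalling point. No regularity is assumed, but the starting point is not central.
- Theorem 5.2 and Corollary 5.3 do not involve a direction. For $F$ or its conjugate, a sufficiently wide two-sided neighborhood can have a connected component on which the duality gap is bounded away from zero.

Section 2 describes the algorithm and gives a criterion for stalling. Section 3 contains the characterizations of self-scaled barriers on which the examples rest. Sections 4 and 5 construct the examples. Section 6 proves the converse and shows that Theorem 4.1 needs a hypothesis on the scaling.

### 1.1. Notation and terminology

$E$ is a Euclidean space, $K\subset E$ is a closed pointed convex cone with nonempty interior, and $K^*$ is its dual. A pair $(p,z)\in K\times K^*$ is *complementary* if $\langle z,p\rangle=0$. The function $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Its conjugate $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$ is such a barrier for $K^*$. We write
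$$g(x)=-F'(x),\qquad H(x)=F''(x),\qquad H(x)[h,k]=\langle H(x)h,k\rangle,$$
and omit $x$ when it is clear. The norms defined by $H(x)$ and $H(x)^{-1}$ are $\|\cdot\|_x$ and $\|\cdot\|_x^*$. A pair $(x,\lambda g(x))$ with $\lambda>0$ is *central*.

We use the following standard facts [16]. First,
$$H(x)x=g(x),\quad \langle g(x),x\rangle=\nu,\quad F'''(x)[x]=-2H(x),\quad F_*''(g(x))=H(x)^{-1}, \tag{1}$$
and $|F'''(x)[h,k,l]|\le2\|h\|_x\|k\|_x\|l\|_x$. Second, $x+h\in K$ if $\|h\|_x\le1$, and $g(x)+u\in K^*$ if $\|u\|_x^*\le1$. Equivalently,
$$\|z\|_x^*\le\langle z,x\rangle\quad(z\in K^*),\qquad \|p\|_x\le\langle g(x),p\rangle\quad(p\in K). \tag{2}$$
Third, if $r=\|h\|_x<1$, then
$$\|g(x+h)-g(x)+H(x)h\|_x^*\le r^2/(1-r). \tag{3}$$

The barrier $F$ is *self-scaled* if and only if $K$ is symmetric and $F=c_0-\sum_ic_i\log\det_i$ with all $c_i\ge1$ for $i\geq 1$. Here the $\det_i$ are the determinants of the irreducible factors of $K$ [6]. A barrier has *negative curvature* if $F'''(x)[p]\preceq0$ for all $x$ and all $p\in K$. Self-scaled barriers have negative curvature and satisfy $H(x)K=K^*$ [17].

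The set $B_x=\{p\in K:\langle g(x),p\rangle=1\}$ is compact. For $u\in E$, let
$$\lambda_{\min}(x,u)=\min_{p\in B_x}\langle u,p\rangle,\qquad \lambda_{\max}(x,u)=\max_{p\in B_x}\langle u,p\rangle .$$
We call the optimal points *minimizers* and *maximizers for $u$*. These quantities are the basis of the uniform proximity measures of [18]. In SDP they are the extreme eigenvalues of $XU$.

## 2. The primal–dual algorithm and a criterion for stalling

Let $\mathbf K=K\times\Re_+^N$ with barrier $F(x)-\sum_j\log x_j$, and let $n=\nu+N$. A bold vector $\mathbf x=(x,x_1,\dots,x_N)$ consists of a *cone block* $x$ and *scalar blocks* $x_j$. A *problem* is given by $N$, a subspace $\mathcal L$, and interior points $\mathbf x^0$ of $\mathbf K$ and $\mathbf s^0$ of $\mathbf K^*$:
$$(P)\ \ \min\{\langle\mathbf s^0,\mathbf x\rangle:\mathbf x\in(\mathbf x^0+\mathcal L)\cap\mathbf K\},\qquad (D)\ \ \min\{\langle\mathbf s,\mathbf x^0\rangle:\mathbf s\in(\mathbf s^0+\mathcal L^\perp)\cap\mathbf K^*\}.$$
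The duality gap is $\langle\mathbf s,\mathbf x\rangle=n\mu$.

Throughout, $\gamma\in(0,1)$, $\Gamma\in(0,\infty]$, and
$$\tau=1-\gamma,\qquad\kappa=1+\Gamma .$$
The neighborhood $\mathcal N=\mathcal N(\gamma,\Gamma)$ consists of the interior feasible pairs such that
$$\tau\mu\le\lambda_{\min}(x,s)\le\lambda_{\max}(x,s)\le\kappa\mu,\qquad \tau\mu\le x_js_j\le\kappa\mu\quad(j=1,\dots,N).$$

A *scaling* assigns to each $(x,s)\in\operatorname{int}K\times\operatorname{int}K^*$ a symmetric positive definite operator $T=T(x,s)$ with $Tx=s$. The rule may depend on $\gamma$ and $\Gamma$. On a scalar block the only scaling is $s_j/x_j$. We let $\mathbf T$ be the resulting block diagonal operator and put $\mathbf g=(g(x),1/x_1,\dots,1/x_N)$.

**Long-step method.** *Given $(\mathbf x^k,\mathbf s^k)=(\mathbf x,\mathbf s)\in\mathcal N$, proceed as follows.*

*Step 1. Choose $\sigma=\sigma_k\in[0,1]$ and solve*
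$$\mathbf T\Delta\mathbf x+\Delta\mathbf s=\mathbf r\equiv\sigma\mu\mathbf g-\mathbf s,\qquad\Delta\mathbf x\in\mathcal L,\quad\Delta\mathbf s\in\mathcal L^\perp. \tag{4}$$

*Step 2. Writing $(\mathbf x(\alpha),\mathbf s(\alpha))=(\mathbf x,\mathbf s)+\alpha(\Delta\mathbf x,\Delta\mathbf s)$, move with step-size*
$$\alpha_k=\sup\{\alpha\in[0,1]:(\mathbf x(\alpha'),\mathbf s(\alpha'))\in\mathcal N\text{ for all }\alpha'\in[0,\alpha]\}.$$

For SDP, equation (3) of [11] corresponds to $T\Delta X=\frac12(X^{-1}\Delta XS+S\Delta XX^{-1})$. This is the case $F=-\log\det$ of
$$T_{\rm HKM}(x,s)=-\tfrac12F'''(x)[H(x)^{-1}s]. \tag{5}$$
For every barrier, (5) is symmetric, is linear in $s$, and maps $x$ to $s$. It equals $\lambda H(x)$ at $s=\lambda g(x)$, so it is positive definite near central pairs. For SDP with this scaling and constant $\sigma_k$, the method above is the long-step method of [11].

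**Lemma 2.1.** *System (4) has a unique solution, in which $\Delta\mathbf x$ is the element of $\mathcal L$ with $\mathbf T\Delta\mathbf x-\mathbf r\perp\mathcal L$. Moreover, $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$.*

*Proof.* The first statement holds because $\mathbf T\succ0$. For the second, $\langle\Delta\mathbf s,\Delta\mathbf x\rangle=0$ and
$$\langle\mathbf s,\Delta\mathbf x\rangle+\langle\Delta\mathbf s,\mathbf x\rangle=\langle\mathbf T\Delta\mathbf x+\Delta\mathbf s,\mathbf x\rangle=(\sigma-1)n\mu.\qquad\square$$

A point of $\mathcal N$ is a *stalling point* if Step 2 gives step-size zero there for every $\sigma\in[0,1]$.

**Lemma 2.2.** *Let $(\mathbf x,\mathbf s)\in\mathcal N$, let $t\in\{\tau,\kappa\}$ be finite, and let $p\in B_x$ satisfy $\langle s,p\rangle=t\mu$. Put $h=(1-t)(T-t\mu H)p$, and suppose that the cone block of the direction satisfies*
$$\langle h,\Delta x\rangle>(1-t)^2\mu\quad\text{for every }\sigma\in[0,1]. \tag{6}$$
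*Then $(\mathbf x,\mathbf s)$ is a stalling point. Suppose also that $T$ is continuous near $(x,s)$, and let $\delta>0$. Then in any run that comes close enough to $(\mathbf x,\mathbf s)$, the later step-sizes sum to at most $\delta$.*

*Proof.* For this fixed $p$, the function $\phi=(1-t)\langle s-t\mu g(x),p\rangle$ is nonnegative on $\mathcal N$ and vanishes at the given point. By (4), Lemma 2.1, and the symmetry of $T$, its derivative along the direction is
$$(1-t)\langle\sigma\mu g-s-T\Delta x+t(1-\sigma)\mu g+t\mu H\Delta x,\,p\rangle=\sigma(1-t)^2\mu-\langle h,\Delta x\rangle<0.$$
Hence the step-size is zero.

If $T$ is continuous, there are a ball around the point and constants $c,C>0$ with the following property. Every direction computed in the ball has length at most $C$, and $\phi$ has derivative at most $-c$ along it throughout the ball. Consider a run from an iterate at which $\phi=\phi_0$. While it stays in the ball, its total step-size is at most $\phi_0/c$, and it travels a distance of at most $C\phi_0/c$. If the iterate is close enough to the center, the run never leaves the ball and $\phi_0/c\le\delta$. $\square$

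## 3. Some technical results about barriers

The first lemma uses the characteristic function of the cone in the manner of Koecher and Vinberg. The facts we need about that function and about Euclidean Jordan algebras are in [4, Chapters I–III].

**Lemma 3.1.** *Suppose that for every $x\in\operatorname{int}K$ there is a commutative bilinear product $*=*_x$ on $E$ such that, for all $h,k\in E$,*

(a) $x*h=h$;

(b) $\langle g(x),h*k\rangle=H(x)[h,k]$;

(c) $\langle z,h*p\rangle=0$ *for every complementary pair $(p,z)$.*

*Then $F$ is self-scaled, and each operator $M_h:k\mapsto h*k$ satisfies $e^{M_h}K=K$.*

*Proof.* Schneider and Vidyasagar [21] proved that $e^MK\subset K$ whenever $\langle z,Mp\rangle\ge0$ for all complementary pairs. By (c) this applies to $\pm M_h$, so $e^{M_h}K=K$.

Let $\Phi(y)=\log\int_{K^*}e^{-\langle z,y\rangle}dz$. Its Hessian is positive definite, and $-\Phi'$ maps $\operatorname{int}K$ onto $\operatorname{int}K^*$. For each automorphism $A$ of $K$ we have $\Phi(Ay)=\Phi(y)-\log|\det A|$. Consequently, $\Phi'(y)[M_hy]=-\operatorname{Tr}M_h$ for all $y$. Differentiate twice in $y$, put $y=x$, and write $Q=\Phi''(x)$. By (a),
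$$-\Phi'''(x)[h,k,l]=Q[h*k,l]+Q[h*l,k].$$
The left side is symmetric in $h,k,l$. Hence any two of $Q[h*k,l]$, $Q[h*l,k]$, $Q[k*l,h]$ have the same sum, and so
$$Q[h*k,l]=-\tfrac12\Phi'''(x)[h,k,l]. \tag{7}$$
In particular, $QM_h=M_h^TQ$.

Fix $x$ and let $G$ be the group generated by the $e^{M_h}$. By (a), the map $h\mapsto e^{M_h}x$ has derivative $I$ at zero. Thus $Gx$ contains a ball around $x$ in the Riemannian metric $\Phi''$. Since $G$ acts by isometries, $Gx$ contains a ball of the same radius around each of its points. It is therefore open and closed in $\operatorname{int}K$, and equals $\operatorname{int}K$. Using $-\Phi'(x)=Qx$, we obtain
$$\operatorname{int}K^*=\{A^{-T}Qx:A\in G\}=QGx=Q\operatorname{int}K .$$
So $K$ is homogeneous and self-dual, that is, symmetric.

It remains to identify $F$. The cone $K$ is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $e$. Write
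$$P(h,k)l=h\circ(k\circ l)+k\circ(h\circ l)-(h\circ k)\circ l.$$
Every function $f=-\sum c_i\log\det_i$ satisfies
$$f''(y)[h,k]=-f'(y)[P(h,k)y^{-1}],\qquad f'''(y)[h,k,l]=-2f''(y)[P(h,k)y^{-1},l]. \tag{8}$$
Up to a constant, $\Phi$ is such a function, so (7) gives $h*_yk=P(h,k)y^{-1}$ for every $y$. By (b), $F$ satisfies the first equation of (8). Differentiating it at $e$ in the direction $l$, with $c=g(e)$, gives
$$-F'''(e)[h,k,l]=\langle c,h\circ(k\circ l)\rangle+\langle c,k\circ(h\circ l)\rangle .$$
The symmetry argument used for (7) shows that the form $\langle c,h\circ k\rangle$ is associative. On each simple ideal, an associative form is a multiple $c_i$ of the trace form. Thus $F'(e)=f'(e)$ for $f=-\sum c_i\log\det_i$.

Along each segment from $e$, the first equation of (8) is a linear differential equation for the gradient. Hence $F'=f'$ everywhere. Self-concordance forces $c_i\ge1$. $\square$

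Call nonzero $p,q\in K$ *antipodal at $x$* if
$$g(x)=z_1+z_2\quad\text{with }(p,z_1)\text{ and }(q,z_2)\text{ complementary}. \tag{9}$$
If $u$ is not constant on $B_x$, then any minimizer and maximizer for $u$ are antipodal: take $z_1=(u-\lambda_{\min}g)/(\lambda_{\max}-\lambda_{\min})$. Applying this to a supporting functional shows that every nonzero boundary point of $K$ has an antipode.

**Lemma 3.2.** *If $K^*\not\subset H(x)K$, then $H(x)[p,q]>0$ for some $p,q$ antipodal at $x$.*

*Proof.* The open convex set $H^{-1}\operatorname{int}K^*$ contains $x$ and is not contained in $K$. It therefore contains a boundary point $p\neq0$ of $K$. Any antipode $q$ of $p$ will do. $\square$

In SDP, antipodal matrices are orthogonal because the eigenspaces of a symmetric matrix are orthogonal. The next lemma shows that this fragment of the spectral theorem already forces a barrier to be self-scaled. Under condition (c) below, the symmetry of $K$ also follows from [23].

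**Lemma 3.3.** *Each of the following conditions, assumed for all $x\in\operatorname{int}K$, implies that $F$ is self-scaled:*

(a) $H(x)[p,q]=0$ *whenever $p,q$ are antipodal at $x$;*

(b) $\lambda_{\max}(x+q,z)=\lambda_{\max}(x,z)$ *whenever $(q,z)$ is complementary;*

(c) $H(x)K=K^*$.

*Proof.* Assume (c), and put $h*k=-\frac12H(x)^{-1}F'''(x)[h,k]$. Conditions (a) and (b) of Lemma 3.1 follow from (1). For complementary $(p,z)$, the function $t\mapsto\langle z,H(x)^{-1}H(x+th)p\rangle$ is nonnegative and vanishes at zero. Its derivative there is therefore zero, which is condition (c) of Lemma 3.1. So $F$ is self-scaled.

Next we show that (a) implies (b). We may assume $q,z\ne0$. For $t\ge0$,
$$\lambda_{\max}(x+tq,z)=\max_{p\in B_x}\frac{\langle z,p\rangle}{\langle g(x+tq),p\rangle}.$$
Every optimal $p$ is antipodal to $q$ at $x+tq$. At such a $p$, the $t$-derivative of the quotient is a multiple of $H(x+tq)[p,q]=0$. By Danskin's theorem the maximum has zero one-sided derivatives, so it is constant.

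It remains to show that (b) implies (c). We do this in three steps.

*Step 1: if $z\in K^*$, $q_i\in K$, and $\langle z,q_i\rangle\to0$, then $\lambda_{\max}(x+q_i,z)\to\lambda_{\max}(x,z)$.* The $q_i$ need not be bounded.

Let $q\in K$ with $\eta=\langle z,q\rangle^{1/2}<1/2$, and put $y=x+q$. The Moreau decomposition in the inner product $H(y)$ gives a complementary pair $(\tilde q,\tilde z)$ with
$$q-H(y)^{-1}z=\tilde q-H(y)^{-1}\tilde z.$$
It follows that
$$\|q-\tilde q\|_y^2=(\|z-\tilde z\|_y^*)^2=\langle z-\tilde z,q-\tilde q\rangle\le\eta^2.$$
If $\|h\|_x\le1$, then $y\pm h\in K$, so (2) gives $2\|h\|_y\le\|y+h\|_y+\|y-h\|_y\le2\nu$. Hence $\|\cdot\|_x^*\le\nu\|\cdot\|_y^*$. By (2) again,
$$|\lambda_{\max}(y,z)-\lambda_{\max}(y,\tilde z)|\le\eta,\qquad|\lambda_{\max}(x,z)-\lambda_{\max}(x,\tilde z)|\le\nu\eta .$$
By (2) and (3), $|\langle g(x+\tilde q),p\rangle-1|\le\eta/(1-\eta)$ for $p\in B_y$. Therefore
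$$\lambda_{\max}(y,\tilde z)=(1+O(\eta))\,\lambda_{\max}(x+\tilde q,\tilde z)=(1+O(\eta))\,\lambda_{\max}(x,\tilde z),$$
where the last equality is (b) and the implied constant is absolute. These estimates prove the claim.

*Step 2: let $V(z)$ be the span of the smallest face of $K^*$ containing $z\in K^*$. If $z\neq0$, then*
$$H(x)p\in V(z)\quad\text{for every maximizer }p\text{ for }z. \tag{10}$$
Let $h\perp V(z)$ with $x+h\in\operatorname{int}K$. Conic duality, applied to a strictly feasible primal, gives
$$\inf\{\langle z,q\rangle:q\in K,\ q-h\in K\}=\max\{\langle u,h\rangle:u\in K^*,\ z-u\in K^*\}=0,$$
since every such $u$ lies in $V(z)$. Take a minimizing sequence $q_i$. Apply Step 1 at $x$ with $q_i$, and at $x+h$ with $q_i-h$. This yields $\lambda_{\max}(x+h,z)=\lambda_{\max}(x,z)$.

Consequently, $t\mapsto\langle z,p\rangle/\langle g(x+th),p\rangle$ has a local maximum at zero. Since $\langle z,p\rangle>0$, we get $H(x)[p,h]=0$, which proves (10).

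*Step 3: $HK=K^*$.* In (9), a multiple of $p$ is a maximizer for $z_2$, and $q\perp V(z_2)$. So (10) gives $H[p,q]=0$ for all antipodal pairs. By Lemma 3.2, $K^*\subset HK$.

For the reverse inclusion, let $p$ be an exposed point of $B_x$. By adding a multiple of $g$ to an exposing functional, we see that $p$ is the unique maximizer for some nonzero $z\in K^*$. Choose such a $z$ with $V=V(z)$ of least dimension, and let
$$B'=\{p'\in B_x:Hp'\in V\}.$$
By (10), $p\in B'$. Let $g_V$ be the orthogonal projection of $g$ onto $V$ in the inner product $H^{-1}$. Then $\langle g_V,p'\rangle=1$ on $B'$.

Since $\langle z-tg_V,p\rangle\to-\infty$, there is a largest $t\ge0$ such that $z'=z-tg_V\in K^*$. The point $z'$ lies on the relative boundary of the face $K^*\cap V$, so $V(z')$ is a proper subspace of $V$.

Suppose that $z'\ne0$. By (10) its maximizers lie in $B'$, where $z'$ and $z$ differ by a constant. Then $p$ is the unique maximizer for $z'$, contrary to the choice of $z$.

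Thus $z=tg_V$ is constant on $B'$, and uniqueness gives $B'=\{p\}$. Since $K^*\subset HK$, a positive multiple of $H^{-1}z$ lies in $B'$. Hence $Hp\in K^*$. By Straszewicz's theorem, $B_x$ is the closed convex hull of its exposed points, so $HK\subset K^*$. $\square$

## 4. Stalling from a central starting point

In this section the scaling is assumed to satisfy one of two conditions.

**(A)** For every $x$, the map $T(x,\cdot)$ is differentiable at $g(x)$.

**(B)** $F$ is real analytic, and $T(x,s)\tilde x=g(x)$ for all $(x,s)$, where $\tilde x=-F_*'(s)$.

The scaling (5) satisfies (A). The equation in (B) is the second secant equation of [22], and (B) requires no continuity of $T$. We only evaluate $T$ at or arbitrarily near central pairs, so it is enough for $T$ to be a scaling there.

**Theorem 4.1.** *Suppose that $F$ is not self-scaled and that (A) or (B) holds. Let $\gamma\in(0,1)$, $\Gamma\in(0,\infty]$, $\sigma_0\in[0,1)$, and $0<\alpha\le\min\{1/2,\gamma,\Gamma\}$. Then there are a problem with $\dim\mathcal L=2$ and a starting point on its central path such that $\alpha_0=\alpha$ and $(\mathbf x^1,\mathbf s^1)$ is a stalling point. Hence, for every choice of $\sigma_1,\sigma_2,\dots$,*
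$$\langle\mathbf s^k,\mathbf x^k\rangle\ge(1-\alpha)\langle\mathbf s^0,\mathbf x^0\rangle\quad\text{for all }k.$$

**Corollary 4.2.** *Let $K$ be the exponential cone or a nonsymmetric power cone with its usual barrier, or a nonsymmetric hyperbolicity cone with a hyperbolic barrier. Then the conclusion of Theorem 4.1 holds for (5) and for every scaling that satisfies both secant equations. These include the quasi-Newton scalings of [2, 22] and the integral scalings of [14].*

The corollary follows because these barriers are analytic and the cones are not symmetric. We prove the theorem after two lemmas. Call $(x,s)$ *defective* if some minimizer $p$ for $s$ satisfies
$$T(x,s)p\ne\lambda_{\min}(x,s)H(x)p .$$

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, one of the following holds:*

(i) *some central pair is defective;*

(ii) *$T(x,\lambda g(x))=\lambda H(x)$ at all central pairs, and there are $\bar x\in\operatorname{int}K$ and $z\in\partial K^*$ such that $(\bar x,g(\bar x)+\epsilon z)$ is defective for a sequence of values $\epsilon\downarrow0$.*

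*Proof.* Suppose that neither holds. At a central pair every point of $B_x$ is a minimizer, so $T(x,\lambda g(x))=\lambda H(x)$. Since (ii) fails, for every $x$ and every complementary $(p,z)$ we have
$$T(x,g(x)+\epsilon z)\,p=H(x)p\quad\text{for all small }\epsilon>0. \tag{11}$$
We show that $F$ is then self-scaled, which is a contradiction.

Assume (A). Let $D[u]$ be the derivative of $T(x,\cdot)$ at $g(x)$ in the direction $u$. Define a product by
$$\langle u,h*k\rangle=\langle D[u]h,k\rangle\quad\text{for all }u\in E.$$
It is commutative because $T$ is symmetric. Differentiating $T(x,s)x=s$, the identity $T(x,\lambda g)=\lambda H$, and (11) gives
$$D[u]x=u,\qquad D[g]=H,\qquad D[z]p=0.$$
These are the three conditions of Lemma 3.1.

Assume (B). Fix a complementary pair $(p,z)$ with $z\ne0$, and let
$$J(x)=\{\epsilon:g(x)+\epsilon z\in\operatorname{int}K^*\}=(-1/\lambda_{\max}(x,z),\infty).$$
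For $\epsilon\in J(x)$ put $\tilde x_\epsilon=-F_*'(g(x)+\epsilon z)$. For small $\epsilon>0$, (B) and (11) give
$$\langle g(x),p\rangle=\langle T\tilde x_\epsilon,p\rangle=H(x)[p,\tilde x_\epsilon].$$
The conjugate $F_*$ is analytic, so the two outer expressions agree for all $\epsilon\in J(x)$.

Now fix $\epsilon$ and consider
$$\Theta(t)=F(x+tp)+F_*(g(x+tp)+\epsilon z)$$
on the relatively open set of $t\in[0,1]$ for which $\epsilon\in J(x+tp)$. The identity just proved, applied at $x+tp$, says that $\Theta'(t)=0$. Since $F_*$ tends to infinity at $\partial K^*$, each component of this set is also closed. The set is therefore empty or all of $[0,1]$. Thus $J(x+p)=J(x)$, which is condition (b) of Lemma 3.3. $\square$

The next lemma moves the cone block from a central pair to a defective pair in one step. Put $\theta=1-\sigma_0$ and $\omega=1-\alpha\theta$.

**Lemma 4.4.** *There are $\mu_0>0$, a pair $(x^0,s^0)$ with $s^0=\mu_0g(x^0)$, and vectors $\Delta x,\Delta s$ with $T(x^0,s^0)\Delta x+\Delta s=-\theta s^0$, such that the following hold for $x(t)=x^0+t\Delta x$, $s(t)=s^0+t\Delta s$, and $\mu(t)=(1-t\theta)\mu_0$:*

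(a) *for $t\in[0,\alpha]$, $x(t)\in\operatorname{int}K$ and $\tau\mu(t)\le\lambda_{\min}(x(t),s(t))\le\lambda_{\max}(x(t),s(t))\le\kappa\mu(t)$;*

(b) *the lower bound in (a) is attained at $t=\alpha$ and fails for $t$ slightly greater than $\alpha$;*

(c) *$(x(\alpha),s(\alpha))$ is defective.*

*Proof.* We first construct a segment that satisfies (a) and (b) and ends at a given central pair $(\bar x,\lambda g(\bar x))$. Let $a>0>b$ solve $a+b=-\theta$ and $\alpha^2ab=-\gamma\omega$. Set
$$x^0=\frac{\bar x}{1+\alpha a},\qquad\mu_0=\frac{\lambda}{\tau\omega},\qquad\Delta x=ax^0,\qquad\Delta s=bs^0 .$$
The linear equation holds because $Tx^0=s^0$. By homogeneity, $s(t)=\ell(t)\mu(t)g(x(t))$, where
$$\ell(t)=1-\frac{\gamma\omega t^2}{\alpha^2(1-t\theta)} .$$
On $[0,\alpha]$ this function decreases strictly from $1$ to $\tau$, and $\ell'(\alpha)<0$. This settles case (i) of Lemma 4.3.

In case (ii), take $\lambda=1$ and keep $\mu_0$ fixed. Replace $x^0$ by a nearby point $y$, let $s^0=\mu_0g(y)$ and $\Delta x=(\bar x-y)/\alpha$, and define $\Delta s$ by the linear equation. Since $T(y,s^0)=\mu_0H(y)$, we have $x(\alpha)=\bar x$ and
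$$s(\alpha)=\mu_0\big[(1+\omega)g(y)-H(y)\bar x\big].$$
By (1), the derivative of this expression at $y=x^0$ is
$$\mu_0\,[\,2(1+\alpha a)-1-\omega\,]H(x^0)=\mu_0\alpha(a-b)H(x^0),$$
which is invertible. By the inverse function theorem, there are points $y_\epsilon\to x^0$ for which $s(\alpha)=g(\bar x)+\epsilon z$. We take $\epsilon$ in the sequence given by (ii), so that (c) holds.

For $q\in B_{\bar x}$, define along the perturbed segment
$$\ell_\epsilon(t,q)=\frac{\langle s(t),q\rangle}{\mu(t)\langle g(x(t)),q\rangle}.$$
As $\epsilon\to0$, this function and its $t$-derivative converge to $\ell$ and $\ell'$, uniformly in $(t,q)$. Choose $\delta\in(0,\alpha)$, so that $\ell'<0$ on $[\alpha-\delta,\alpha]$.

For small $\epsilon$ we have $\ell_\epsilon<\kappa$ on $[0,\alpha]$ and $\ell_\epsilon>\tau$ on $[0,\alpha-\delta]$. On $[\alpha-\delta,\alpha]$, the $t$-derivative of $\ell_\epsilon$ is negative. Finally, $\min_q\ell_\epsilon(\alpha,q)=\tau$, because $z\in\partial K^*$ and $\mu(\alpha)=1/\tau$. This proves (a) and (b). $\square$

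*Proof of Theorem 4.1.* We take the cone block from Lemma 4.4 and add scalar blocks.

*The scalar blocks.* A block of type $(u,v)$, where $u+v=-\theta$ and $|uv|\le\theta^2/4$, is given by
$$x_j^0=1,\qquad s_j^0=\mu_0,\qquad\Delta x_j=u,\qquad\Delta s_j=\mu_0v.$$
It satisfies its part of the first equation in (4), and
$$x_j(t)s_j(t)=\mu(t)+\mu_0t^2uv .$$
For $t\le\alpha$, the relative deviation from $\mu(t)$ is at most $\alpha^2/2<\min\{\gamma,\Gamma\}$. So the block stays positive and within the bounds of $\mathcal N$. Every value of $uv$ in $[-\theta^2/4,\theta^2/4]$ is available.

First add one block of type $(0,-\theta)$, and finitely many others chosen so that $\langle\Delta s,\Delta x\rangle+\mu_0\sum uv=0$. We call these blocks, together with the cone block, the *core*. Then add $m$ copies of a triple of blocks $(u_i,v_i)$, $i=1,2,3$, with $u_iv_i=\theta^2/4,\ 0,\ -\theta^2/4$. The resulting vectors satisfy $\langle\Delta\mathbf s,\Delta\mathbf x\rangle=0$ for every $m$.

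The three numbers $v_i$ are distinct. As functions of $v$, the expressions $u,v,uv$ span the polynomials of degree at most two. We can therefore choose $\zeta\in\Re^3$ with
$$\sum\zeta_iu_i=\sum\zeta_iv_i=\alpha,\qquad\sum\zeta_iu_iv_i=-1.$$
Then $\sum\zeta_i=-2\alpha/\theta$. Let $x_i=1+\alpha u_i$ and $s_i=\mu_0(1+\alpha v_i)$ be the values of the triple at $t=\alpha$, and put $\eta_i=x_i\zeta_i$. Direct substitution gives
$$\sum\eta_iv_i=0,\qquad\sum\eta_i\frac{s_i}{x_i}u_i=0, \tag{12}$$
and, for every $\sigma\in[0,1]$,
$$\sum\eta_i\Big(\frac{\sigma\omega\mu_0}{x_i}-s_i\Big)=\mu_0\Big(\frac{2\alpha\omega(1-\sigma)}{\theta}+\alpha^2\Big)\ge\mu_0\alpha^2. \tag{13}$$

*The subspace.* Let $p$ be a minimizer showing that $(x(\alpha),s(\alpha))$ is defective. At that pair put
$$h=\gamma(T-\tau\mu(\alpha)H)p\neq0.$$
Let $\mathbf d_1=\Delta\mathbf x$, and define $\mathbf d_2$ as follows:

- on the cone block it equals $h$;
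- on the first block of type $(0,-\theta)$ it equals $\langle\Delta s,h\rangle/(\theta\mu_0)$;
- on the rest of the core it is zero;
- on each of the $m$ triples it equals $\eta/\sqrt m$.

By (12), $\langle\Delta\mathbf s,\mathbf d_2\rangle=0$. Let $\mathcal L=\operatorname{span}\{\mathbf d_1,\mathbf d_2\}$.

*The first iteration.* The starting point is central, $\Delta\mathbf x\in\mathcal L$, and $\Delta\mathbf s\in\mathcal L^\perp$. Thus $(\Delta\mathbf x,\Delta\mathbf s)$ is the solution of (4). Parts (a) and (b) of Lemma 4.4 give $\alpha_0=\alpha$.

*The second iteration.* Evaluate $\mathbf T$ and $\mathbf r$ at $(\mathbf x^1,\mathbf s^1)$, with any $\sigma\in[0,1]$. By Lemma 2.1, the primal direction is $c_1\mathbf d_1+c_2\mathbf d_2$, where
$$\sum_jG_{ij}c_j=\langle\mathbf r,\mathbf d_i\rangle,\qquad G_{ij}=\langle\mathbf T\mathbf d_i,\mathbf d_j\rangle .$$
Let $m\to\infty$; all the following estimates are uniform in $\sigma$. We have $G_{11}=\Theta(m)$. The entry $G_{22}>0$ does not depend on $m$, and by (12) neither does $G_{12}$. So $\det G=\Theta(m)$, and $\dim\mathcal L=2$ for large $m$. Also $\langle\mathbf r,\mathbf d_1\rangle=O(m)$, while (13) shows that $\langle\mathbf r,\mathbf d_2\rangle$ is positive and of order $\sqrt m$.

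Cramer's rule gives $c_1=O(1)$, and the second equation then gives $c_2\to+\infty$. The cone block of the direction is $c_1\Delta x+c_2h$, and its inner product with $h$ tends to $+\infty$. For large $m$, (6) holds with $t=\tau$, and Lemma 2.2 completes the proof. $\square$

## 5. Two-sided neighborhoods

When $\Gamma<\infty$, which is the setting of [11, Theorem 5.2], conditions (A) and (B) can be dropped if we give up the central starting point.

**Theorem 5.1.** *Suppose that $F$ is not self-scaled. For every $\gamma\in(0,1)$, every $\Gamma\in(0,\infty)$, and every scaling, there is a problem with $\dim\mathcal L=1$ for which $\mathcal N(\gamma,\Gamma)$ contains a stalling point.*

The next theorem applies to any method whose path stays in the neighborhood, even one that chooses its directions with full knowledge of the problem.

**Theorem 5.2.** *Let $\Gamma<\infty$, and suppose that $p,q$ are antipodal at $x$ and satisfy*
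$$\frac{H(x)[p,q]}{\|p\|_x\|q\|_x}>\frac{2\sqrt{\tau\kappa}}{\tau+\kappa}. \tag{14}$$
*Then there is a problem with $\dim\mathcal L=1$ for which $\mathcal N(\gamma,\Gamma)$ is disconnected. It has a component that misses the central path and on which the duality gap is bounded away from zero.*

**Corollary 5.3.** *Suppose that $F$ is not self-scaled. For at least one of $(K,F)$ and $(K^*,F_*)$, the conclusion of Theorem 5.2 holds whenever $(1+\Gamma)/(1-\gamma)$ is finite and sufficiently large. If $F$ has negative curvature, as hyperbolic barriers do [5], then it holds for $(K,F)$.*

*Proof.* By Lemma 3.3, $H(x)K\ne K^*$ for some $x$. If $K^*\not\subset H(x)K$, apply Lemma 3.2 to $F$. Otherwise $K\not\subset F_*''(g(x))K^*$, and we apply it to $F_*$. The right side of (14) tends to zero as $\kappa/\tau\to\infty$.

Suppose that $F$ has negative curvature, and let $p,q\in K$. The function $t\mapsto\langle g(x+tq),p\rangle$ is convex on $[0,\infty)$. It is bounded because $\langle g(x+tq),x\rangle\le\nu$, so it is nonincreasing. Hence $H(x)K\subset K^*$, and the first case occurs. $\square$

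If the cone may vary, no width is safe. Take $K=\{y\in\Re^{m+1}:|y_i|\le y_0,\ i=1,\dots,m\}$ and $F=-\sum_{i=1}^m\log(y_0^2-y_i^2)$. At $x=e_0$ we have $g=2me_0$ and $H=\operatorname{diag}(2m,2,\dots,2)$. The points $e_0\mp e_1$ are antipodal, with $z_{1,2}=m(e_0\pm e_1)$. The left side of (14) is $(m-1)/(m+1)$. So for any fixed $\gamma$ and finite $\Gamma$, Theorem 5.2 applies once $m$ is large.

Both theorems use the same construction. Given (9), put
$$s=\kappa z_1+\tau z_2. \tag{15}$$
Then $s-\tau g$ and $\kappa g-s$ lie in $K^*$, and
$$\langle s,p\rangle=\tau\langle g,p\rangle,\qquad\langle s,q\rangle=\kappa\langle g,q\rangle.$$
All scalar blocks will have $x_j=1$ and $s_j\in[\tau,\kappa]$, and $\mathcal L$ will be spanned by one vector $\mathbf d$. Since $\tau<1<\kappa$, we can always append blocks with $d_j=0$ so that $\mu=1$. We call this *padding*. After padding, $(\mathbf x,\mathbf s)\in\mathcal N$, and we take this pair as $(\mathbf x^0,\mathbf s^0)$.

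*Proof of Theorem 5.1.* By Lemma 3.3, there are $x$ and antipodal $p,q\in B_x$ with $H[p,q]\ne0$. Define $s$ by (15) and let $T=T(x,s)$. If both $Tp=\tau Hp$ and $Tq=\kappa Hq$ held, the symmetry of $T$ would give $\tau H[p,q]=\kappa H[p,q]$. Hence at least one of
$$(1-\tau)(T-\tau H)p,\qquad(1-\kappa)(T-\kappa H)q$$
is nonzero. Call it $h$.

Let $\mathbf d$ have cone block $h$. Add $m$ blocks with $s_j=\kappa$ and $d_j=-1/\sqrt m$, and pad. By Lemma 2.1, $\Delta x=ch$, where
$$c=\frac{\langle\mathbf r,\mathbf d\rangle}{\langle\mathbf T\mathbf d,\mathbf d\rangle}=\frac{\langle\sigma g-s,h\rangle+(\kappa-\sigma)\sqrt m}{\langle Th,h\rangle+\kappa}.$$
This tends to $+\infty$ with $m$, uniformly in $\sigma\in[0,1]$. So (6) holds for large $m$. $\square$

*Proof of Theorem 5.2.* Normalize so that $\|p\|_x=\|q\|_x=1$, and define $s$ by (15). Let $\mathbf d$ have cone block $h=\sqrt\tau\,q-\sqrt\kappa\,p$. We use only scalar blocks with $s_j=\kappa$ if $d_j>0$ and $s_j=\tau$ if $d_j<0$. Put
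$$\beta(t)=\langle g(x+th),\,\kappa\sqrt\tau\,q-\tau\sqrt\kappa\,p\rangle+\sum_j\frac{s_jd_j}{1+td_j}.$$
Then $\beta(0)=\langle\mathbf s,\mathbf d\rangle$. For any $(\mathbf x+t\mathbf d,\mathbf s')\in\mathcal N$ with gap $n\mu'$, the inequalities defining $\mathcal N$ give
$$\beta(0)=\langle\mathbf s',\mathbf d\rangle\le\mu'\beta(t). \tag{16}$$
Moreover,
$$\beta'(0)=\sqrt{\tau\kappa}\,\big[(\tau+\kappa)H[p,q]-2\sqrt{\tau\kappa}\,\big]-\sum_js_jd_j^2,$$
and the bracket is positive by (14).

First add $m$ blocks with $s_jd_j=-\langle s,h\rangle/m$. Then $\beta(0)=0$, and $\beta'(0)>0$ for large $m$. Fix such an $m$, and fix $t_2<t_1<0$ such that $\mathbf x+t_2\mathbf d$ is interior and $\beta(t_1)<0$. Next add one block with $s_jd_j=\epsilon>0$, where $\epsilon$ is small enough to preserve these two properties. Finally, pad.

Now $\beta(0)=\epsilon>0>\beta(t_1)$. By (16), no point of $\mathcal N$ has $t=t_1$. On the component containing $(\mathbf x,\mathbf s)$ we therefore have $t>t_1$, and
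$$\langle\mathbf s',\mathbf x+t\mathbf d\rangle=\langle\mathbf s',\mathbf x+t_2\mathbf d\rangle+(t-t_2)\epsilon\ge(t_1-t_2)\epsilon .$$
The central path is a connected subset of $\mathcal N$ along which the gap tends to zero. It thus lies in a different component. $\square$

## 6. Cases in which the long-step method converges

The following result shows that our hypotheses are needed. Part (a) is known for the standard barriers, with a better bound [11, 20]. We include a short proof that covers all self-scaled barriers, and we do not try to optimize either bound.

Part (b) uses the symmetric rank-one quasi-Newton update
$$T(x,s)=\lambda H(x)+\frac{zz^T}{\langle z,x\rangle},\qquad\lambda=\lambda_{\min}(x,s),\quad z=s-\lambda g(x), \tag{17}$$
where the last term is omitted if $z=0$. By (1) and (2), this is a continuous scaling.

**Theorem 6.1.** *Let $\sigma_k=\sigma\in(0,1)$ for all $k$. The following bounds hold on every problem and from every starting point in $\mathcal N(\gamma,\Gamma)$.*

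(a) *If $F$ is self-scaled, then (5) is a scaling, and with it $\alpha_k\ge\sigma\tau^2\min\{\gamma,1-1/\kappa\}/(7n^2)$.*

(b) *If $\Gamma=\infty$ and $T$ is given by (17), then $\alpha_k\ge\sigma\gamma\tau/(3n)$ for every barrier $F$.*

Together with Theorems 4.1 and 5.1 and Lemma 2.1, part (a) gives the characterization in the title.

**Corollary 6.2.** *Fix $\gamma,\sigma\in(0,1)$ and $\Gamma\in(0,\infty)$, and let $\sigma_k=\sigma$. The following are equivalent:*

(a) *$F$ is self-scaled;*

(b) *for some scaling, the method in $\mathcal N(\gamma,\Gamma)$ drives the gap to zero on every problem and from every starting point in the neighborhood;*

(c) *for some scaling satisfying (A), the method in $\mathcal N(\gamma,\infty)$ drives the gap to zero on every problem and from every central starting point.*

*Proof of Theorem 6.1.* Both scalings reduce to $s_j/x_j$ on scalar blocks, so the argument for the cone block covers those blocks too.

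In both cases $T\succeq\lambda_{\min}(x,s)H\succeq\tau\mu H$. For (5) this follows from linearity in $s$, the identity $H^{-1}K^*=K$, and negative curvature. Hence
$$\tau\mu\|\Delta x\|_x^2\le\langle\mathbf T\Delta\mathbf x,\Delta\mathbf x\rangle\le\langle\mathbf r,\mathbf T^{-1}\mathbf r\rangle\le n\mu(\sigma^2/\tau-2\sigma+1)\le n\mu/\tau .$$
Let $\alpha$ be at most the stated bound, and put $R=\alpha\sqrt n/\tau$. Then $\max\{\alpha,\alpha\|\Delta x\|_x\}\le R\le1/3$, so $x(\alpha)$ is interior.

For finite $t\in\{\tau,\kappa\}$, let $w=s-t\mu g$ and $W=T-t\mu H$. Let $C=K^*$ if $t=\tau$ and $C=-K^*$ if $t=\kappa$, so that $w\in C$. By (3), (4), and Lemma 2.1,
$$s(\alpha)-t\mu(\alpha)g(x(\alpha))=\big[(1-\alpha)w-\alpha W\Delta x\big]+\alpha\sigma(1-t)\mu g+\rho,\qquad\|\rho\|_x^*\le3t\mu R^2. \tag{18}$$
We must show that this vector lies in $C$. Recall that $\alpha\sigma(1-t)\mu g+u\in C$ whenever $\|u\|_x^*\le\alpha\sigma|1-t|\mu$.

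In case (b) we have $t=\tau$, and the bracket in (18) equals
$$(\lambda-\tau\mu)\big[(1-\alpha)g-\alpha H\Delta x\big]+\Big(1-\alpha-\alpha\frac{\langle z,\Delta x\rangle}{\langle z,x\rangle}\Big)z .$$
It lies in $K^*$ by (2), since $2R\le1$. The bound on $\alpha$ gives $3\tau R^2\le\alpha\sigma\gamma$, as required.

In case (a) we have $W\Delta x=M^Tw$, where $M=-\frac12H^{-1}F'''(x)[\Delta x]$ has local operator norm at most $\|\Delta x\|_x$. By Lemma 3.1 and the first paragraph of the proof of Lemma 3.3, $e^{-\alpha M}K=K$. Hence $e^{-\alpha(I+M^T)}w\in C$.

The bracket in (18) differs from this vector by at most $4R^2\|w\|_x^*$. By (2), $\|w\|_x^*\le|\langle w,x\rangle|\le\max\{1,t\}n\mu$. The total error is therefore at most $7\max\{1,t\}n\mu R^2\le\alpha\sigma|1-t|\mu$. $\square$

## 7. Concluding remarks

The two methods of [11] have different ranges. The short-step method has analogues on every proper cone. For directions defined by a scaling, the long-step theorem holds exactly for self-scaled barriers. The reason is that, to avoid stalling, a scaling must act on the extreme "eigenvectors" of $(x,s)$ as the corresponding multiple of the Hessian. For other barriers this can be arranged at the lower end of the spectrum, as (17) shows. It cannot be arranged smoothly, nor at both ends at once.

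Our results concern the neighborhoods and the step-size rule of [11]. They do not imply that solvers using other proximity measures and corrector terms, such as the one in [2], fail. We have also not estimated the number $N$ of scalar blocks that the examples need.
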